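\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand\opt{\mathrm{opt}}
\newcommand\tr{\operatorname{tr}}
\newcommand\diag{\operatorname{diag}}
\newcommand\T{^{\mathsf T}}
\newcommand\E{\mathbb E}
\newcommand\Prob{\mathbb P}
\newcommand\one{\mathbf 1}
\newcommand\ip[2]{\langle #1,#2\rangle}

\title{The Number of Passes Needed to Design a Majorizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majorize-minimize algorithms for large inverse problems need a structured matrix that dominates the Hessian, and the Hessian is usually available only through products with vectors. McGaffin and Fessler proposed choosing the majorizer whose weights have the least Euclidean norm. We ask how many passes over an $N\times N$ Hessian this design requires, and we show that the answer depends on the signs of the entries. For nonnegative entries, $q$ products give a diagonal majorizer within a factor $N^{1/(2(3^q-1))}$ of the optimum. For every $q$, no deterministic method improves on this factor by more than an absolute constant. In particular, the separable quadratic surrogate is the best deterministic one-product rule up to a constant. When negative entries are allowed, the best factor for $q$ passes is $N^{\Theta(1/q)}$. A randomized algorithm reaches any fixed accuracy in $O(\log N)$ passes, for every structure with polynomially many weights, and this order is optimal. Thus a nearly optimal majorizer takes the same order of passes as a Lipschitz constant.
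\end{abstract}

\section{Introduction}

A majorizer of a positive semidefinite $N\times N$ matrix $H$ is a matrix $M$ with $M\succeq H$. Majorize-minimize (MM) methods use $M$ in place of the Hessian $H$, so one wants $M$ to be both simple and small. McGaffin and Fessler~\cite{mf} fix a matrix $K$ with $R$ rows and full column rank, and pose the design problem
\begin{equation}\label{eq:design}
\opt(H)=\min\bigl\{\|d\|_2:\ K^{\mathsf H}\diag(d)K\succeq H\bigr\}.
\end{equation}
Suitable choices of $K$ give diagonal, circulant and circulant-plus-diagonal majorizers. A diagonal weighting of the norm can be absorbed into $K$. They approach~\eqref{eq:design} by ascending a nonconcave quartic function and multiplying the resulting weights by $3$. The method needs only products with $H$, but it has no bound on their number.

Two older majorizers have known costs. The Lipschitz majorizer $\lambda_{\max}(H)I$ takes $O(\log N)$ steps of power iteration, for fixed relative accuracy~\cite{kw}. If $H$ has nonnegative entries, the separable quadratic surrogate (SQS) $\diag(H\one)$ takes one product~\cite{ef}. The authors of~\cite{mf} report that SQS seems fairly tight for nonnegative $H$ and less so otherwise. This suggests a question: \emph{how close to $\opt(H)$ can one get in a given number of passes over $H$, and what do negative entries cost?}

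A \emph{pass of width $b$} multiplies $H$ by at most $b$ vectors, which may depend on the results of earlier passes. The \emph{ratio} of a majorizer is $\|d\|_2/\opt(H)$. We obtain matching upper and lower bounds in both cases.
\begin{itemize}
\item For nonnegative entries and $K=I$, the best deterministic ratio with $q$ products is $N^{1/(2(3^q-1))}$, up to an absolute constant. A fixed ratio therefore takes $\log_3\ln N+O(1)$ products.
\item For arbitrary entries and any $K$ with $R=N^{O(1)}$, $q$ passes of width $q$ give ratio $O(N^{C/q})$. Any fixed ratio above $1$ takes $O(\log N)$ passes and $O(\log^2N)$ products.
\item For arbitrary entries, even with $K=I$, randomization and width $N^{0.99}$, the ratio is at least $cN^{c/q}$. A fixed ratio therefore needs $\Omega(\log N)$ passes.
\end{itemize}

The nonnegative case is related to Boyd's power method for $\ell_p$ norms~\cite{boyd,bv}. That method contracts Hilbert's projective metric~\cite{gth}, from which an $O(\log\log N)$ upper bound can be deduced. We vary its exponent from step to step. The exact rate and the lower bound appear to be new.

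For arbitrary entries, the closest algorithms are first-order semidefinite programming solvers. These include matrix multiplicative weights~\cite{ak}, solvers for positive programs~\cite{alo,ptz}, and solvers for diagonal constraints~\cite{lp}. Jambulapati et al.~\cite{jlmsst} treat general matrix dictionaries, at a cost that also depends on a relative condition number. These methods take at least logarithmically many iterations, and each iteration applies a matrix polynomial of at least logarithmic degree. Zhao's method~\cite{zhao} needs only $O(\log N)$ iterations for the diagonal problem with a trace objective, but each computes a dense matrix logarithm and exponential. We know of no earlier method with $O(\log N)$ passes of polylogarithmic width, even for $K=I$. Our algorithm avoids the inner polynomial by changing the weights \emph{during} a power iteration. The lower bound for this case adapts the spiked Wigner model of Simchowitz, El Alaoui and Recht~\cite{ser} and the information recursion of Price and Woodruff~\cite{pw}.

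\section{Methods}

We work with real matrices and write
\begin{equation}
M(d)=\sum_{i=1}^R d_iB_i,\qquad B_i\succeq0,\qquad M(\one)\succ0 .
\end{equation}
Problem~\eqref{eq:design} is the case in which $B_i$ is the outer product of the $i$th row of $K$. Complex $K$ and $H$ are covered by identifying $\mathbb C^N$ with $\mathbb R^{2N}$. We assume $H\neq0$ and let $d^\star$ be the minimizer. It is nonnegative, because replacing negative weights by zero preserves feasibility.

Unmarked norms are Euclidean or Frobenius. Powers and quotients of vectors are taken entrywise. Arithmetic is exact, and only products with $H$ are counted.

\subsection{Hessians with nonnegative entries}

Let $K=I$ and $H_{ij}\ge0$. Zero rows are revealed by $H\one$ and can be discarded. For every $z>0$, the matrix $\diag(Hz/z)$ majorizes $H$, as in De Pierro's construction~\cite{dp} and the nonuniform surrogates of~\cite{kim}. Starting from $z_0=\one$, we set
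\begin{equation}\label{eq:iter}
d_t=\frac{Hz_{t-1}}{z_{t-1}},\qquad z_t=(Hz_{t-1})^{\beta_t},\qquad \beta_t=\frac{3^t-1}{3^{t+1}-1}.
\end{equation}
The first iterate is SQS. The exponents $\frac14,\frac4{13},\frac{13}{40},\dots$ increase to Boyd's exponent $\frac13$.

\begin{theorem}\label{thm:nonneg}
If $H$ is positive semidefinite with nonnegative entries, then for every $q\ge1$ the matrix $\diag(d_q)$ majorizes $H$, and
\[
\|d_q\|\le N^{1/(2(3^q-1))}\,\opt(H).
\]
\end{theorem}

\begin{theorem}\label{thm:nonneglower}
Suppose a deterministic algorithm makes $q\ge1$ passes of width $b$ and returns a diagonal majorizer for every positive semidefinite $H$ with nonnegative entries. Then on some such $H$ its ratio is at least
\[
\tfrac1{207}\,(N/b)^{1/(2(3^q-1))}.
\]
\end{theorem}

The query vectors in Theorem~\ref{thm:nonneglower} may have arbitrary real entries. Appendices~\ref{app:nonneg} and~\ref{app:nonneglower} contain the proofs.

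\subsection{Power iteration with increasing weights}

Now let $H$ be any positive semidefinite matrix, and let the $B_i$ be arbitrary. Fix an integer $r\ge1$ and put $\gamma=1+2/r$. For $V\in\mathbb R^{N\times r}$, define $\Delta(V)\in\mathbb R^R$ by $\Delta(V)_i=\ip V{B_iV}$. Given weights $d>0$ and a block $Y\in\mathbb R^{N\times r}$, the basic update is
\begin{equation}\label{eq:step}
V=\arg\max_{V'}\ 2\ip Y{V'}-\ip{V'}{M(d)V'}-\tfrac12\|\Delta(V')\|^2,
\qquad d^+=d+\Delta(V).
\end{equation}
The objective is strongly concave and does not involve $H$. Its optimality condition is $M(d^+)V=Y$. For $K=I$, the update amounts to solving one cubic equation per coordinate.

The quartic term in~\eqref{eq:step} comes from the dual function of~\cite{mf}.\footnote{We do not use the strong duality asserted in~\cite{mf}, which fails in general. If $H=I_2$ and $K$ stacks three mutually unbiased bases of $\mathbb C^2$, their primal value is $1/3$ and their dual value is $1/4$.} The accumulation of squares is familiar from AdaGrad~\cite{dhs} and from online covering with convex costs~\cite{azar}.

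A \emph{sweep} takes weights $d_0>0$, a number $a>0$, a length $k\ge1$ and a tolerance $\xi>0$. Put $c=e^{-a/2}/\gamma$. Draw independent $N\times r$ blocks $Z^{(1)},\dots,Z^{(k)}$ whose columns are independent $\mathcal N\bigl(0,\frac{\xi}{rN}M(d_0)^{-1}\bigr)$ vectors. For $t=1,\dots,k$:
\begin{enumerate}
\item In one pass, compute $Y^{(j)}=cHZ^{(j)}$ for all $j\ge t$.
\item Obtain $d_t$ by applying~\eqref{eq:step} to $d_{t-1}$ and $Y^{(t)}$.
\item Discard block $t$, and set $Z^{(j)}=M(d_t)^{-1}Y^{(j)}$ for all $j>t$.
\end{enumerate}
A sweep uses $k$ passes of width at most $rk$.

\begin{proposition}\label{prop:sweep}
If $H\preceq\gamma e^aM(d_0)$, then
\begin{align}
\E\|d_k-d^\star\|^2&\le\|d_0-d^\star\|^2+2\xi,\label{eq:fejer}\\
\Prob\bigl\{H\not\preceq\gamma e^{3a/4}M(d_k)\bigr\}
&\le\gamma Ne^{-ka/4}\Bigl(1+\frac{\|d_0-d^\star\|^2}{2\xi}\Bigr).\label{eq:fail}
\end{align}
\end{proposition}

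Appendix~\ref{app:sweep} proves this from two facts.
\begin{itemize}
\item Because the weights only increase, the iteration amplifies some direction at least as fast as power iteration with the \emph{final} weights would. If the iterates stay bounded, the final weights must nearly majorize $H$.
\item Weights fitted to one Gaussian block also control the unused blocks, up to the factor $\gamma$. For $r=1$ this is the factor $3$ of~\cite[Appendix C]{mf}, and it comes from the same Hessian. Gaussian integration by parts replaces their assumption that a local maximum has been found.
\end{itemize}

\subsection{Scheduling the sweeps}\label{sec:schedule}

Let $\varepsilon,\delta\in(0,1]$, and put $\nu=20(N+R)/(\varepsilon\delta)$ and $L=17\ln\nu$. One initial product fixes the scale. We draw $z\sim\mathcal N(0,M(\one)^{-1})$ and set
\[
\tau=z\T Hz,\qquad d=\tau\nu^{-3}\one,\qquad \xi=\tau^2\nu^{-8},\qquad a=4L .
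\]
Every later sweep has length $k=\lceil4L/a\rceil$, and after it we replace $a$ by $3a/4$. With high probability, $\gamma e^aM(d)$ is a majorizer after each sweep. We use two schedules.

\emph{Schedule A} takes $r=1$ and $\varepsilon=1$. It repeats sweeps as long as the budget of passes allows, and returns $3e^ad$.

\emph{Schedule B} takes $r=\lceil1/\varepsilon\rceil$ and $J=\lceil5/\varepsilon\rceil$. It repeats sweeps until $a\le6$, and calls the resulting weights $d^{(4)}$. For $j=5,\dots,J+1$, it obtains $d^{(j)}$ by one sweep from $\frac j{j+2}d^{(j-1)}$ with $a=32/j$. Shrinking toward the origin in this way is Halpern's device for finding a point of least norm~\cite{halpern}. The output is
\begin{equation}\label{eq:output}
\widehat d=\gamma\sum_{j=4}^Jw_je^{24/j}d^{(j)},\qquad w_j=\frac j{4+5+\dots+J}.
\end{equation}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For each schedule there is an event $G$, of probability at least $1-\delta$, on which the output $\widehat d$ satisfies $M(\widehat d)\succeq H$. Moreover:
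\begin{enumerate}
\item[(A)] With a budget of $q$ passes, $1\le q\le\nu$, Schedule A has width at most $q$ and
\[
\E[\|\widehat d\|1_G]\le7\nu^{C/q}\opt(H).
\]
\item[(B)] Schedule B uses $O(\varepsilon^{-2}\log\nu)$ passes of width $O(\varepsilon^{-2}\log\nu)$, and
\[
\E[\|\widehat d\|1_G]\le(1+C\varepsilon)\opt(H).
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:schedule} contains the proof. Since $\|\widehat d\|\ge\opt(H)$ on $G$, Markov's inequality shows that Schedule B returns a majorizer of ratio at most $1+\eta$ with probability at least $1-\delta-(C\varepsilon+\delta)/\eta$. No bound depends on the conditioning of $H$ or $K$.

\subsection{The cost of negative entries}

\begin{theorem}\label{thm:lower}
Let $K=I$ and $\alpha\ge1$. Suppose a randomized algorithm makes $q\ge1$ passes of width $b$. Suppose that for every positive semidefinite $H$ it returns a majorizer of ratio at most $\alpha$ with probability at least $1/2$. Then
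\[
\alpha>\tfrac1{30}\,\bigl(N/(4b)\bigr)^{1/(4q+4)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Fix $\alpha>1$ and a width between $C_\alpha\log N$ and $N^{0.99}$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, diagonal design with ratio $\alpha$ takes $\Theta(\log N)$ passes. By Theorems~\ref{thm:nonneg} and~\ref{thm:nonneglower}, deterministic design for nonnegative Hessians takes $\log_3\ln N+O(1)$ passes.

\section{Examples}

This section evaluates the guarantees for the problems considered in~\cite{mf}. We ran no numerical experiments.

\subsection{Diagonal majorizers}

The weighted Toeplitz Hessian and the X-ray CT Hessian in~\cite{mf} both have nonnegative entries. Table~\ref{tab:ratio} lists the ratios that Theorem~\ref{thm:nonneg} guarantees at their sizes, and for a $512^3$ volume. In CT, each product is one projection and one backprojection. Five products come within $4\%$ of the optimum in all three cases, and the result needs no further scaling. These ratios measure the criterion~\eqref{eq:design}. As the Toeplitz experiment in~\cite{mf} illustrates, designing for this criterion need not speed up the MM iteration.

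\begin{table}[h]
\centering
\caption{Guaranteed ratio after $q$ products, rounded up}\label{tab:ratio}
\begin{tabular}{lccccc}
\toprule
$N$ & $q=1$ (SQS) & $q=2$ & $q=3$ & $q=4$ & $q=5$\\
\midrule
$512$ & 4.76 & 1.48 & 1.13 & 1.04 & 1.02\\
$512^2$ & 22.7 & 2.19 & 1.28 & 1.09 & 1.03\\
$512^3$ & 108 & 3.23 & 1.44 & 1.13 & 1.04\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Circulant and downsampled majorizers}

The circulant, circulant-plus-diagonal and downsampled structures in~\cite{mf} all have $R\le2N$. At fixed accuracy, Theorem~\ref{thm:upper} designs each of them in $O(\log N)$ passes while keeping $O(\log N)$ vectors. The remaining work consists of solving~\eqref{eq:step} and linear systems in $M(d)$. We have not optimized the constants in Theorem~\ref{thm:upper}, and they are too large to predict running times.

\section{Conclusions and future work}

We determined how the quality of a designed majorizer depends on the number of passes over the Hessian. For nonnegative entries, a modified power method attains the exact deterministic exponent at every step. For arbitrary entries, power iteration with increasing weights attains the optimal order of passes for any fixed accuracy. Allowing negative entries raises the number of passes exponentially.

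Three questions remain open. The total number of products for arbitrary entries lies between $\Omega(\log N)$ and $O(\log^2N)$. We have not determined the best dependence of the number of passes on $\varepsilon$. Finally, Theorem~\ref{thm:nonneglower} covers only deterministic algorithms, and randomization might help for nonnegative Hessians.

\appendices

\section{Convergence for nonnegative Hessians}\label{app:nonneg}

For $K=I$ we have $x\T Hx\le\sum_id_i^\star x_i^2\le\opt(H)\|x\|_4^2$. The Cauchy--Schwarz inequality for $H$ and the duality of $\ell_4$ and $\ell_{4/3}$ then give
\begin{equation}\label{eq:norm}
\|Hy\|_{4/3}\le\opt(H)\|y\|_4 .
\end{equation}

Each $d_t$ in~\eqref{eq:iter} is feasible, because for $z>0$,
\[
x\T\bigl(\diag(Hz/z)-H\bigr)x=\tfrac12\sum_{i,j}H_{ij}z_iz_j(x_i/z_i-x_j/z_j)^2\ge0 .
\]
The vectors $d_t$ scale linearly with $H$, so assume $\opt(H)=1$. Put $p_t=2(1-3^{-t})$ and $S_t=\sum_i(d_t)_i^{p_t}$. The exponents satisfy
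\[
\frac{\beta_t}{1-\beta_t}=\frac{p_t}4,\qquad p_{t+1}(1-\beta_t)=\frac43 .
\]
Since $p_1=4/3$, inequality~\eqref{eq:norm} with $y=\one$ gives $S_1\le N^{1/3}$.

For $t\ge1$, let $g=d_t^{p_t/4}$. Then $z_t=z_{t-1}^{\beta_t}g^{1-\beta_t}$. H\"older's inequality, applied in each row of $H$, yields
\[
Hz_t\le(Hz_{t-1})^{\beta_t}(Hg)^{1-\beta_t}=z_t\,(Hg)^{1-\beta_t}
\]
entrywise. Hence $d_{t+1}\le(Hg)^{1-\beta_t}$, and by~\eqref{eq:norm},
\[
S_{t+1}\le\|Hg\|_{4/3}^{4/3}\le\|g\|_4^{4/3}=S_t^{1/3}.
\]
Thus $S_q\le N^{3^{-q}}$. Because $p_q\le2$,
\[
\|d_q\|\le S_q^{1/p_q}\le N^{1/(2(3^q-1))},
\]
which proves Theorem~\ref{thm:nonneg}.

\section{Optimality of the exponent}\label{app:nonneglower}

We construct matrices $H$ and $H'$ that give the same answers to all queries, although $\opt(H')$ is much larger than $\opt(H)$.

The function $\opt$ is monotone and subadditive. For $v\ge0$,
\begin{equation}\label{eq:rankone}
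\opt(vv\T)=\|v\|_{4/3}^2 .
\end{equation}
The lower bound in~\eqref{eq:rankone} follows from~\eqref{eq:norm}. The upper bound is attained by $d=v^{2/3}\sum_iv_i^{4/3}$, which is feasible by Cauchy--Schwarz.

\emph{Parameters.} Define $a>0$ by
\[
a^{4(3^q-1)}=\frac N{24q^2\,4^{q+3^q}\,b}.
\]
Since $(24q^24^{q+3^q})^{1/(2(3^q-1))}\le9$ for all $q\ge1$, we have $a^2\ge\frac19(N/b)^{1/(2(3^q-1))}$. It suffices to force the ratio $a^2/23$. Every ratio is at least $1$, so we may assume $a\ge1$.

Let $a_0=a$ and $a_{j+1}=4^ja_j^3$. This sequence is nondecreasing. Since $\sum_{i\ge0}i3^{-i-1}=1/4$, it satisfies $a_j\le(\sqrt2a)^{3^j}$. Put
\[
\mu_0=a_0(a_0+a_1),\qquad
\mu_j=a_j(a_{j-1}+2a_j+a_{j+1})\quad(0<j<q),\qquad
\mu_q=a_qa_{q+1}.
\]
Then $4^ja_j^4\le\mu_j\le4^{j+1}a_j^4$ for $0\le j\le q$. With $s=2q(qb+1)\le4q^2b$, we get
\[
\frac s{\mu_0}\sum_{j=0}^q\mu_j\le\frac{4q^2b}{a^4}\cdot6\cdot4^q(\sqrt2a)^{4\cdot3^q}=N .
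\]
Set $m_j=s\mu_j/\mu_0$ for $j<q$, and $m_q=N-\sum_{j<q}m_j$. Then $m_0=s$, and $m_j\ge s\mu_j/\mu_0$ for all $j\le q$. Write $n_j=m_0+\dots+m_j$.

\emph{The matrices.} We will choose vectors $0\le w_0\le\dots\le w_q=\one$ with $\ip{w_j}\one=n_j$. With $w_{-1}=0$, define
\[
\pi_j=\frac{w_j-w_{j-1}}{m_j},\qquad v_j=a_j\pi_j+a_{j+1}\pi_{j+1},\qquad H=\sum_{j=0}^{q-1}v_jv_j\T,
\]
\[
H'=H-v_0v_0\T+(a_0+a_1)\bigl(a_0\pi_0\pi_0\T+a_1\pi_1\pi_1\T\bigr).
\]
Both matrices are positive semidefinite and have nonnegative entries.

\emph{Answering the queries.} When pass $t$ is submitted, put $j=q-t$. Choose $w_j$ to be a vertex of the polytope of vectors $w$ such that $0\le w\le w_{j+1}$ and
\[
\ip wz/n_j=\ip{w_{j+1}}z/n_{j+1}
\]
for $z=\one$ and for every query $z$ in passes $1,\dots,t$. The polytope is nonempty, since it contains $(n_j/n_{j+1})w_{j+1}$.

Let $z$ be a query in pass $t$, and put $\bar z=\ip{w_{j+1}}z/n_{j+1}$. The present and all later choices ensure that $\ip{\pi_i}z=\bar z$ for $i\le j+1$. Since $\mu_i\pi_i=(\mu_0/s)(w_i-w_{i-1})$ for $i<q$,
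\[
\sum_{i\le j}v_iv_i\T z=\bar z\sum_{i\le j}(a_i+a_{i+1})v_i
=\bar z\Bigl(\frac{\mu_0}sw_j+a_{j+1}(a_j+a_{j+1})\pi_{j+1}\Bigr).
\]
This vector and the terms of $Hz$ with $i>j$ depend only on $w_j,\dots,w_q$, which have already been chosen. So we can answer with $Hz$, consistently with all later choices.

Every query satisfies $\ip{\pi_0}z=\ip{\pi_1}z$, and hence $H'z=Hz$. The algorithm therefore returns the same $d$ for $H$ and $H'$, and $\|d\|\ge\opt(H')$.

\emph{The two optimal values.} The entries of $\pi_j$ lie in $[0,1/m_j]$ and sum to $1$. Thus
\[
a_j\|\pi_j\|_{4/3}\le a_jm_j^{-1/4}\le2^{-j/2}(\mu_0/s)^{1/4}.
\]
By~\eqref{eq:rankone} and subadditivity, $\opt(H)\le8(\mu_0/s)^{1/2}$.

At a vertex of the polytope, all but at most $qb+1$ coordinates of $w_j$ equal $0$ or the corresponding coordinate of $w_{j+1}$. So $w_0$ has at most $q(qb+1)=s/2$ entries outside $\{0,1\}$. Its entries sum to $s$, so at least $s/2$ of them equal $1$. Since $H'\succeq\mu_0\pi_0\pi_0\T$, equation~\eqref{eq:rankone} gives $\opt(H')\ge2^{-3/2}\mu_0s^{-1/2}$.

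The ratio on $H$ is therefore at least $\sqrt{\mu_0}/23\ge a^2/23$. This proves Theorem~\ref{thm:nonneglower}.

\section{Analysis of one sweep}\label{app:sweep}

\begin{lemma}\label{lem:product}
Let $A_0\succeq A_1\succeq\dots\succeq A_k\succeq0$ and $P=A_k\cdots A_1$. Then $\tr(PA_0P\T)\ge\lambda_{\max}(A_k)^{2k+1}$.
\end{lemma}

\begin{proof}
We may assume $\lambda=\lambda_{\max}(A_k)>0$. Let $x_k$ be a corresponding unit eigenvector, and set $x_{t-1}=A_tx_t$. We show by downward induction that $x_t\T A_tx_t\ge\lambda\|x_t\|^2$.

Suppose this holds at $t\ge1$. Cauchy--Schwarz gives $\|x_{t-1}\|\ge\lambda\|x_t\|$. The moments $x_t\T A_t^ix_t$ are log-convex in $i$, so each ratio of consecutive moments is at least $\lambda$. Therefore
\[
x_{t-1}\T A_{t-1}x_{t-1}\ge x_t\T A_t^3x_t\ge\lambda\,x_t\T A_t^2x_t=\lambda\|x_{t-1}\|^2 .
\]
Finally, $x_0=P\T x_k$, so $\tr(PA_0P\T)\ge x_0\T A_0x_0\ge\lambda^{2k+1}$.
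\end{proof}

\begin{lemma}\label{lem:stein}
Fix $d>0$. If the columns of $Y$ are independent $\mathcal N(0,\Gamma)$ vectors, then the update~\eqref{eq:step} satisfies
\[
\E\ip YV\ge\frac r\gamma\,\E\tr\bigl(\Gamma M(d^+)^{-1}\bigr).
\]
\end{lemma}

\begin{proof}
The map $V\mapsto M(d+\Delta(V))V$ is the gradient of a strongly convex polynomial. Its Jacobian, acting on stacked columns, is
\[
F=I_r\otimes M(d^+)+2\sum_i\operatorname{vec}(B_iV)\operatorname{vec}(B_iV)\T\succeq I_r\otimes M(d).
\]
Hence $V$ is a smooth Lipschitz function of $Y$ with Jacobian $F^{-1}$. Gaussian integration by parts~\cite{stein} gives
\[
\E\ip YV=\E\sum_{j=1}^r\tr\bigl(\Gamma\,[F^{-1}]_{jj}\bigr),
\]
where the subscript denotes an $N\times N$ diagonal block.

We have $B_i^{1/2}VV\T B_i^{1/2}\preceq\Delta(V)_iI$, because a positive semidefinite matrix is bounded by its trace. Thus
\[
\sum_jF_{jj}=rM(d^+)+2\sum_iB_iVV\T B_i\preceq(r+2)M(d^+).
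\]
The Schur complement formula and the operator convexity of the inverse now give
\[
\sum_j[F^{-1}]_{jj}\succeq\sum_j(F_{jj})^{-1}\succeq r^2\Bigl(\sum_jF_{jj}\Bigr)^{-1}\succeq\frac{r^2}{r+2}M(d^+)^{-1}.
\]
Since $r^2/(r+2)=r/\gamma$, the lemma follows.
\end{proof}

We now prove Proposition~\ref{prop:sweep}. Put $\Lambda=\gamma e^a$, so that $c^2=1/(\gamma\Lambda)$. Define
\[
A_t=H^{1/2}M(d_t)^{-1}H^{1/2},\qquad
\Sigma_0=\frac\xi{rN}A_0,\qquad
\Sigma_t=c^2A_t\Sigma_{t-1}A_t,\qquad
e_t=rc^2\,\E\tr\Sigma_t .
\]
The weights increase, so $\Lambda I\succeq A_0\succeq\dots\succeq A_k$. In particular, $e_0\le\xi/\gamma\le\xi$. All expectations below are finite, because each $\Sigma_t$ is bounded and $\|V\|\le\|M(d_0)^{-1}\|\,\|Y\|$ in every update.

Let $X_t=H^{1/2}Z^{(t)}$ just before pass $t$, let $V_t$ be the maximizer in step $t$, and let $\Delta_t=\Delta(V_t)$. The weights $d_1,\dots,d_{t-1}$ depend only on the first $t-1$ blocks. Conditional on those blocks, the columns of $X_t$ are therefore independent $\mathcal N(0,\Sigma_{t-1})$ vectors. The block used in step $t$ is $Y_t=cH^{1/2}X_t$. By the optimality condition,
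\[
g_t:=\ip{Y_t}{V_t}=\ip{V_t}{M(d_t)V_t}=\ip{\Delta_t}{d_t}.
\]

Apply Lemma~\ref{lem:stein} conditionally, with $\Gamma=c^2H^{1/2}\Sigma_{t-1}H^{1/2}$. Since $A_t^2\preceq\Lambda A_t$,
\begin{equation}\label{eq:glow}
\E g_t\ge\frac{rc^2}\gamma\,\E\tr(A_t\Sigma_{t-1})\ge\frac r{\gamma\Lambda}\,\E\tr\Sigma_t=e_t .
\end{equation}
On the other hand, $H\preceq M(d^\star)$ gives
\begin{equation}\label{eq:gup}
2g_t=2\ip{cX_t}{H^{1/2}V_t}\le c^2\|X_t\|^2+\ip{V_t}{HV_t}\le c^2\|X_t\|^2+\ip{\Delta_t}{d^\star}.
\end{equation}
Because $c^2\E\|X_t\|^2=e_{t-1}$, inequalities~\eqref{eq:glow} and~\eqref{eq:gup} imply $\E\ip{\Delta_t}{d_t-d^\star}\le e_{t-1}-e_t$. We also have
\[
\|d_t-d^\star\|^2\le\|d_{t-1}-d^\star\|^2+2\ip{\Delta_t}{d_t-d^\star}.
\]
Thus $\E\|d_t-d^\star\|^2+2e_t$ is nonincreasing in $t$, and
\begin{equation}\label{eq:lyap}
\E\|d_k-d^\star\|^2+2e_k\le\|d_0-d^\star\|^2+2\xi .
\end{equation}
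This proves~\eqref{eq:fejer}.

Let $\lambda=\lambda_{\max}(A_k)$, which is the least number with $H\preceq\lambda M(d_k)$. Lemma~\ref{lem:product} gives $e_k\ge(\xi/N)c^{2k+2}\,\E\lambda^{2k+1}$. By Markov's inequality,
\[
\Prob\{\lambda>\gamma e^{3a/4}\}\le\frac{Ne_k}\xi\cdot\frac{(\gamma^2e^a)^{k+1}}{(\gamma e^{3a/4})^{2k+1}}
=\frac{Ne_k}\xi\,\gamma e^{-(2k-1)a/4}.
\]
Using $2k-1\ge k$ and~\eqref{eq:lyap} gives~\eqref{eq:fail}.

\section{Analysis of the schedules}\label{app:schedule}

Write $\opt=\opt(H)$. Note that $\nu\ge40$ and $\gamma\le3$.

\emph{Initialization.} Let $\lambda_1$ be the largest eigenvalue of $M(\one)^{-1}H$. Since $d^\star\le\opt\cdot\one$ and $\lambda_1\one$ is feasible, we have $\lambda_1\le\opt\le\sqrt R\,\lambda_1$.

The number $\tau$ has mean at most $N\lambda_1$, and it is at least $\lambda_1$ times the square of a standard normal variable. So with probability at least $1-2/\nu$,
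\[
\nu^{-2}\lambda_1\le\tau\le\nu^2\lambda_1 .
\]
On this event, the initial values satisfy
\[
H\preceq\nu^5M(d)\preceq\gamma e^{4L}M(d),\qquad
\|d-d^\star\|^2\le(1+1/\nu)\opt^2,\qquad
\nu^{-13}\opt^2\le\xi\le\nu^{-4}\opt^2 .
\]
The middle bound uses $\ip d{d^\star}\ge0$ and $\|d\|^2\le\opt^2/\nu$.

\emph{Success of all sweeps.} Call a sweep successful if it ends with $H\preceq\gamma e^{3a/4}M(d)$. Success supplies the hypothesis of Proposition~\ref{prop:sweep} for the next sweep. This remains true after the shrinking step of Schedule B, because
\[
\frac{24}{j-1}+\ln\frac{j+2}j\le\frac{32}j\qquad(j\ge5).
\]
For $0\le\rho\le1$, shrinking obeys the identity
\begin{equation}\label{eq:shrink}
\|\rho d-d^\star\|^2=\rho\|d-d^\star\|^2+(1-\rho)\opt^2-\rho(1-\rho)\|d\|^2 .
\end{equation}

Schedule A makes $O(\log q)$ sweeps and Schedule B makes $O(\log L)+J$. With the stated parameters, both numbers are at most $\nu$. At any stage, let $G'$ be the event that the initialization and all completed sweeps have succeeded. Applying~\eqref{eq:fejer} conditionally, together with~\eqref{eq:shrink}, shows by induction that
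\begin{equation}\label{eq:uniform}
\E[\|d-d^\star\|^21_{G'}]\le(1+1/\nu+2\nu^{-3})\opt^2\le(1+2/\nu)\opt^2 .
\end{equation}
Since $ka/4\ge L$, inequalities~\eqref{eq:fail} and~\eqref{eq:uniform} show that a given sweep is the first to fail with probability at most $3\nu\cdot\nu^{-17}\cdot\nu^{13}=3\nu^{-3}$. The event $G$ that everything succeeds therefore has probability at least $1-3/\nu\ge1-\delta$.

On $G$, the output of Schedule A is feasible. The output of Schedule B is a convex combination of the feasible vectors $\gamma e^{24/j}d^{(j)}$, so it is feasible too.

\emph{Schedule A.} Sweep number $s=0,1,\dots$ has length $\lceil(4/3)^s\rceil$. The initialization and $S$ sweeps thus use at most $6(4/3)^S$ passes. If $q\ge6$, the schedule completes $S$ sweeps with $(4/3)^S>q/8$. For $q<6$ this inequality already holds with $S=0$.

The final value of $a$ is therefore at most $32L/q$. By~\eqref{eq:uniform}, $\E[\|d\|1_G]\le(2+1/\nu)\opt$. Multiplying by $3e^a$ proves part (A). The width never exceeds the length of a sweep, which is at most $q$.

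\emph{Schedule B.} Let $G_j$ be the event of success up to the computation of $d^{(j)}$. Put
\[
u_j=\E[\|d^{(j)}-d^\star\|^21_{G_j}],\qquad h_j=\E[\|d^{(j)}\|^21_{G_j}].
\]
Combine~\eqref{eq:fejer} with~\eqref{eq:shrink} for $\rho=j/(j+2)$, and multiply by $(j+1)(j+2)$. Since $j(j+1)/(j+2)\ge j-1$,
\[
(j+1)(j+2)u_j+2(j-1)h_{j-1}\le j(j+1)u_{j-1}+\bigl(2(j+1)+2(j+1)(j+2)\nu^{-4}\bigr)\opt^2 .
\]
Sum over $j=5,\dots,J+1$. The terms in $u_j$ telescope, and we have $u_4\le2\opt^2$ and $J+3\le\nu$. Hence
\[
\sum_{j=4}^J2jh_j\le\Bigl(\sum_{j=4}^J2j+O(J)\Bigr)\opt^2,
\qquad\text{so}\qquad
\sum_{j=4}^Jw_jh_j\le\bigl(1+O(1/J)\bigr)\opt^2 .
\]
Also, $\sum_jw_je^{48/j}=1+O(1/J)$, because $e^{48/j}=1+O(1/j)$ for $j\ge4$. Applying Cauchy--Schwarz to~\eqref{eq:output} gives
\[
\E[\|\widehat d\|1_G]\le\gamma\Bigl(\sum_jw_je^{48/j}\Bigr)^{1/2}\Bigl(\sum_jw_jh_j\Bigr)^{1/2}\le(1+C\varepsilon)\opt .
\]

The sweeps that produce $d^{(4)}$ have geometrically increasing lengths, with total $O(L)$. The sweep that produces $d^{(j)}$ has length $\lceil Lj/8\rceil$. There are therefore $O(LJ^2)$ passes, of width $O(rLJ)$. This completes the proof of Theorem~\ref{thm:upper}.

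\section{The lower bound with negative entries}\label{app:lower}

Put $m=\lceil400\alpha^2\rceil$, so that $5m^2\le(30\alpha)^4$. If Theorem~\ref{thm:lower} failed, we would have
\begin{equation}\label{eq:contra}
(5m^2)^{q+1}b\le N/4 .
\end{equation}
We assume~\eqref{eq:contra} and derive a contradiction.

\emph{The random Hessian.} Let $s=\lfloor N/m\rfloor$, so that $ms\le N\le2ms$. Fix $s$ disjoint groups of $m$ coordinates. Independently in each group, choose one coordinate and a sign uniformly at random. Let $S$ be the set of chosen coordinates. Let $u$ be the unit vector with entries $\pm s^{-1/2}$ on $S$, with the chosen signs. Put
\[
H=3I+W+\sqrt m\,uu\T,
\]
where $W$ is an independent symmetric matrix with density proportional to $\exp(-N\|W\|^2/4)$. The spectral norm of $W$ exceeds $3$ with probability at most $2e^{-N/4}$~\cite[Theorem II.11]{ds}.

Outside that event, $H\succeq\sqrt m\,uu\T$ and $\opt(H)\le6\sqrt N+\sqrt{ms}\le7\sqrt N$. A successful output then has $\|d\|\le7\alpha\sqrt N$ and $u\T\diag(d)u\ge\sqrt m$. These inequalities imply
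\begin{equation}\label{eq:event}
\|d\|\le\tfrac12m\sqrt s,\qquad\sum_{i\in S}d_i\ge s\sqrt m .
\end{equation}
So~\eqref{eq:event} has probability at least $\frac12(1-2e^{-N/4})>\frac14$. Fix the algorithm's random seed so that this remains true.

For a fixed $d$ with $\|d\|\le\frac12m\sqrt s$, the sum in~\eqref{eq:event} has mean at most $\frac12s\sqrt m$. It has $s$ independent terms, whose squared ranges add up to at most $4\|d\|^2\le m^2s$. By Hoeffding's inequality, \eqref{eq:event} then has probability at most $e^{-s/(2m)}\le e^{-N/(4m^2)}$.

Let $I_t$ be the mutual information between $u$ and the transcript of the first $t$ passes. Compare the joint law of $u$ and the output with the product of their marginals. The data processing inequality gives
\begin{equation}\label{eq:fano}
\Prob\{\text{\eqref{eq:event} holds}\}\le\frac{4m^2}N\,(I_q+\ln2).
\end{equation}

\emph{Information gained in one pass.} We may assume that the queries of pass $t$ are the orthonormal columns of a matrix $Q_t$, and that they are orthogonal to all earlier queries. Let $U$ be the orthogonal complement of the earlier queries.

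Given $u$ and the past, the compression of $W$ to $U$ is still centered Gaussian with the same variances. This follows by induction, because each pass observes an orthogonal projection, determined by the past, of an isotropic Gaussian in the space of symmetric matrices. The new information in pass $t$ consists of the rows and columns indexed by $Q_t$ in the compression of $H$ to $U$.

The spike shifts these entries by a matrix of squared Frobenius norm at most $2m\|Q_t\T u\|^2$. The Kullback--Leibler divergence from their law without the spike is $N/4$ times that squared norm. Hence
\begin{equation}\label{eq:kl}
I_t-I_{t-1}\le\tfrac12Nm\,\E\|Q_t\T u\|^2 .
\end{equation}

Independence of the groups gives $\E e^{\ip vu}\le e^{\|v\|^2/(2s)}$ for every fixed $v$. Let $Q$ be fixed with at most $b$ orthonormal columns, and let $g$ be a standard normal vector. Then
\[
\E e^{(s/4)\|Q\T u\|^2}=\E e^{\sqrt{s/2}\,\ip{Qg}u}\le\E e^{\|g\|^2/4}\le2^{b/2}.
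\]
Since $Q_t$ is a function of the earlier transcript, the Donsker--Varadhan inequality yields
\[
\tfrac s4\,\E\|Q_t\T u\|^2\le I_{t-1}+b/2 .
\]
Substituting in~\eqref{eq:kl} and using $N\le2ms$ gives $I_t+b/2\le5m^2(I_{t-1}+b/2)$. Since $I_0=0$, it follows that $I_q+\ln2\le(5m^2)^qb$.

By~\eqref{eq:fano} and~\eqref{eq:contra}, the probability of~\eqref{eq:event} is at most $1/4$. This contradiction proves Theorem~\ref{thm:lower}.

\end{document}
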